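# Short Proofs of Two Second-order Theorems for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two principal theorems of Guo, Lin and Ye on mathematical programs with equilibrium constraints (MPEC) with twice differentiable data. Firstly, we prove that a local minimizer satisfying the MPEC relaxed constant rank constraint qualification is M-stationary and fulfils the second-order necessary condition for every S-multiplier. Then, we prove that an M-stationary point is isolated under the MPEC relaxed constant positive linear dependence condition and the M-multiplier strong second-order sufficient condition. The proofs use no inverse function or rank theorem and no normal cone calculus. Finally, we show that, at an S-stationary point, the second theorem needs the sufficient condition only for S-multipliers. This answers a question of the same authors.

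**Key Words.** Mathematical program with equilibrium constraints, second-order optimality condition, constant rank, M-stationarity, isolatedness.

**2020 Mathematics Subject Classification.** 90C30, 90C33, 90C46.

## 1 Introduction

An MPEC is an optimization problem whose constraints include a complementarity system. Such problems model hierarchical decisions in economics and engineering [1]. Since the classical constraint qualifications usually fail for them, they are studied through tailored notions such as Mordukhovich (M-) and strong (S-) stationarity; see, e.g., [2, 3].

Guo, Lin and Ye [4] developed a second-order theory for MPEC that allows nonunique multipliers. It has two principal results. One is a necessary condition under the MPEC relaxed constant rank constraint qualification (MPEC-RCRCQ) [4, Theorem 3.5], which extends a theorem of Minchenko and Stakhovski [5]. The other is an isolatedness theorem under the MPEC relaxed constant positive linear dependence condition (MPEC-RCPLD) [4, Theorem 4.1], which extends a theorem of Robinson [6].

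The proof of the necessary condition in [4] passes through four intermediate statements and imports two theorems: the Abadie condition from [7] and M-stationarity from [3]. The simplest replacements for these imports known to us are the following. Ribeiro and Sachine [8] obtain feasible arcs from two lemmas, which use the inverse function theorem to construct a constant rank normal form and then a diffeomorphism; the rank theorem is also the tool in the recent work [9]. Harder [10] obtains M-stationarity by producing a multiplier for every branch of the complementarity system and combining these multipliers through a max–min problem. The proof of the isolatedness theorem in [4] selects bounded multipliers, derives several orthogonality relations, and applies the mean value theorem to an auxiliary function on a primal-dual segment. Mehlitz [11] extended the isolatedness of S-stationary points to disjunctive programs, but under a linear independence condition.

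In this paper, we prove both theorems under their original hypotheses. For the necessary condition, one differential equation replaces the normal form and the diffeomorphism, and one quadratic penalty replaces the branch multipliers and their combination. The same arc gives the first-order and the second-order inequality. For isolatedness, we keep the selection of bounded multipliers and replace the rest of the argument by subtracting two stationarity equations. This also shows that the objective grows less than quadratically along a sequence of stationary points, which settles the question raised before [4, Corollary 4.1].

The individual devices have a history. Arcs defined by a projected differential equation go back to McCormick and Fiacco [12, 13] in the case of independent gradients. The penalty argument is McShane's [14], and versions of it were used for MPEC and disjunctive programs in [15, 16]. Further credits precede the proofs.

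## 2 Feasible Arcs for Standard Equality Constraints

In this section, we collect the analysis that we need. All problem functions are twice differentiable, so their gradients are continuous. Their Hessians need not be. We write $\nabla\Phi(x)$ for the transposed Jacobian of a mapping $\Phi$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{supp}y:=\{i\mid y_i\neq0\}$.

We use three textbook facts.

- *Peano's theorem* [17, Chapter II]: if $\psi$ is a continuous vector field near $x^*\in\mathbb R^n$, then $x'=\psi(x)$, $x(0)=x^*$ has a continuously differentiable solution on an interval around $0$.
- A finitely generated convex cone is closed [18, Theorem 19.1].
- *Taylor's formulas*: if $\varphi:\mathbb R^n\to\mathbb R$ is twice differentiable, then

$$
\begin{aligned}
\varphi(x^*+s)&=\varphi(x^*)+\nabla\varphi(x^*)^Ts+\tfrac12s^T\nabla^2\varphi(x^*)s+o(\|s\|^2),\\
\nabla\varphi(x^*+s)&=\nabla\varphi(x^*)+\nabla^2\varphi(x^*)s+o(\|s\|).
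\end{aligned}\tag{1}
$$

In particular, if $\nabla\varphi(x^*)=0$, $t_k\to0^+$ and $(x^k-x^*)/t_k\to d$, then

$$
\frac{\varphi(x^k)-\varphi(x^*)}{t_k^2}\to\frac12d^T\nabla^2\varphi(x^*)d.\tag{2}
$$

To apply (2) along an arc, we need only its initial velocity. Hence a continuous vector field is enough to construct the arc, and constant rank supplies the continuity.

**Lemma 2.1** *Let $\Phi$ be a continuously differentiable mapping on $\mathbb R^n$ such that $\nabla\Phi(x)$ has constant rank near $x^*$. If $\nabla\Phi(x^*)^Td=0$, then there is a differentiable arc $x(\cdot)$ with $x(0)=x^*$, $x'(0)=d$, and $\Phi(x(t))=\Phi(x^*)$ for all $t$ near $0$.*

**Proof.** Choose columns of $\nabla\Phi(x^*)$ that form a basis of its range, and let $W(x)$ consist of the same columns of $\nabla\Phi(x)$. Near $x^*$ they remain independent and, the rank being constant, they span the range of $\nabla\Phi(x)$. Thus the orthogonal projector onto $\ker\nabla\Phi(x)^T$ is

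$$
\Pi(x)=I-W(x)\big(W(x)^TW(x)\big)^{-1}W(x)^T,
$$

which is continuous near $x^*$. (If the rank is zero, $\Pi(x)=I$.) By Peano's theorem, the problem

$$
x'(t)=\Pi(x(t))\,d,\qquad x(0)=x^*
$$

has a solution. It satisfies $x'(0)=d$ and $(\Phi\circ x)'(t)=\nabla\Phi(x(t))^T\Pi(x(t))d=0$. □

## 3 MPEC Second-order Necessary Optimality Conditions

Consider the MPEC

$$
\begin{aligned}
\min\quad&f(x)\\
\text{s.t.}\quad&g(x)\le0,\ h(x)=0,\\
&0\le G(x)\perp H(x)\ge0,
\end{aligned}\tag{3}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^m$ are twice differentiable. Let $X$ be its feasible region.

**Definition 3.1** Let $x\in X$, and let $(\lambda,\mu,u,v)$ satisfy

$$
\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu-\nabla G(x)u-\nabla H(x)v=0,
$$

with $\lambda\ge0$ and with all products $\lambda_ig_i(x)$, $u_iG_i(x)$, $v_iH_i(x)$ equal to zero.

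(i) It is an *M-multiplier* at $x$ iff either $u_iv_i=0$ or $u_i,v_i>0$ whenever $G_i(x)=H_i(x)=0$.

(ii) It is an *S-multiplier* at $x$ iff $u_i,v_i\ge0$ whenever $G_i(x)=H_i(x)=0$.

The point $x$ is *M-stationary* (*S-stationary*) iff it has an M-multiplier (S-multiplier).

We now fix $x^*\in X$ and shorten the notation. Let $F=(F_1,\dots,F_l)$ list those of the functions $g_i,h_i,-G_i,-H_i$ that vanish at $x^*$. Its indices are of three kinds:

- $E$ indexes all $h_i$, the $-G_i$ with $H_i(x^*)>0$, and the $-H_i$ with $G_i(x^*)>0$;
- $U$ indexes the $g_i$ with $g_i(x^*)=0$;
- the others form a set $P$ of pairs $(a,b)$, where $(F_a,F_b)=(-G_i,-H_i)$ and $G_i(x^*)=H_i(x^*)=0$.

Define the Lagrangian $L(x,y):=f(x)+F(x)^Ty$ and the closed cones

$$
\begin{aligned}
\Lambda&:=\{z\in\mathbb R^l\mid z_i=0\ (i\in E);\ \ z_i\le0\ (i\notin E);\ \ z_az_b=0\ ((a,b)\in P)\},\\
N&:=\{y\in\mathbb R^l\mid y_i\ge0\ (i\in U);\ \ y_ay_b=0\text{ or }y_a,y_b\ge0\ ((a,b)\in P)\}.
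\end{aligned}
$$

The functions omitted from $F$ are negative near $x^*$. Therefore, for $x$ near $x^*$,

$$
x\in X\iff F(x)\in\Lambda.\tag{4}
$$

At feasible $x$ near $x^*$, the multipliers of the omitted functions vanish, and we identify $(\lambda,\mu,u,v)$ with the vector $y\in\mathbb R^l$ of its remaining entries. Then $L$ is the MPEC Lagrangian of [4], and $y$ is an M-multiplier at $x$ if and only if

$$
\nabla_xL(x,y)=0,\qquad y\in N,\qquad y_iF_i(x)=0\quad(i=1,\dots,l).\tag{5}
$$

Indeed, for a pair with $F_a(x)\ne0$ or $F_b(x)\neq0$, the last condition already forces $y_ay_b=0$. An S-multiplier $y$ at $x^*$ has $y_i\ge0$ for every $i\notin E$, and so

$$
y_iz_i\le0\qquad\text{for all }z\in\Lambda\text{ and }i=1,\dots,l.\tag{6}
$$

The *MPEC critical cone* is

$$
\mathcal C(x^*):=\{d\mid\nabla F(x^*)^Td\in\Lambda,\ \nabla f(x^*)^Td\le0\}.
$$

In this notation, [4, Definition 3.4 (ii)] reads as follows.

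**Definition 3.2** The *MPEC-RCRCQ* holds at $x^*$ iff, for every $Z$ with $E\subseteq Z\subseteq\{1,\dots,l\}$, the family $\{\nabla F_i(x)\}_{i\in Z}$ has constant rank near $x^*$.

The next lemma concerns only linear data. Its statement is known [3, 10]. We prove it directly by the penalty method of [14–16].

**Lemma 3.1** *If $\nabla f(x^*)^Td\ge0$ whenever $\nabla F(x^*)^Td\in\Lambda$, then $x^*$ is M-stationary.*

**Proof.** Put $c:=\nabla f(x^*)$ and $A:=\nabla F(x^*)^T$. We must show that $-c\in A^TN$. This set is closed, since $N$, and hence $A^TN$, is a finite union of finitely generated cones.

For $k=1,2,\dots$, let $(d^k,z^k)$ minimize the coercive function

$$
Q_k(d,z):=\|d+c\|^2+k\|Ad-z\|^2
$$

over $\mathbb R^n\times\Lambda$, and set $y^k:=k(Ad^k-z^k)$. Differentiation in $d$ gives $-c-d^k=A^Ty^k$.

The derivative in $z_i$ is $-2y_i^k$. Hence $y_i^k\ge0$ if $z_i^k$ can be decreased within $\Lambda$. This is the case for $i\in U$, and for each member of a pair with $z_a^k=z_b^k=0$. Every other pair has a member with $z_i^k<0$, which can be moved both ways, so that $y_i^k=0$. Thus $y^k\in N$.

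Since $Q_k(d^k,z^k)\le Q_k(0,0)=\|c\|^2$, we have $Ad^k-z^k\to0$, and $\{d^k\}$ has a cluster point $d$ with $\|d+c\|\le\|c\|$. Then $Ad\in\Lambda$, so $\|d\|^2\le-2c^Td\le0$. Therefore $-c$ is a cluster point of $\{A^Ty^k\}$ and lies in $A^TN$. □

We can now prove [4, Theorem 3.5]. The index set $Z$ below is the one used by Janin [19], and the final Taylor expansion is used as in [4, Theorem 3.3].

**Theorem 3.1** *Let $x^*$ be a local minimizer of (3) at which the MPEC-RCRCQ holds. Then $x^*$ is M-stationary, and every S-multiplier $y$ at $x^*$ satisfies*

$$
d^T\nabla_x^2L(x^*,y)d\ge0,\qquad\forall d\in\mathcal C(x^*).
$$

**Proof.** Take any $d$ with $w:=\nabla F(x^*)^Td\in\Lambda$, and let $Z:=\{i\mid w_i=0\}\supseteq E$. Lemma 2.1, applied to $(F_i)_{i\in Z}$, gives an arc with $x(0)=x^*$ and $x'(0)=d$ such that, for small $t>0$,

$$
F_i(x(t))=0\quad(i\in Z),\qquad F_i(x(t))=tw_i+o(t)<0\quad(i\notin Z).
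$$

The vector $F(x(t))$ has the same signs as $w$, so it belongs to $\Lambda$. By (4) and local optimality, $f(x(t))\ge f(x^*)$ for small $t>0$. Hence $\nabla f(x^*)^Td\ge0$, and $x^*$ is M-stationary by Lemma 3.1.

Now let $d\in\mathcal C(x^*)$ and let $y$ be an S-multiplier. We have $\sum_iy_iw_i=-\nabla f(x^*)^Td\ge0$, while no term of this sum is positive by (6). Thus $y_i=0$ for $i\notin Z$, and along the same arc

$$
L(x(t),y)-L(x^*,y)=f(x(t))-f(x^*)\ge0.
$$

Dividing by $t^2$ and applying (2) to $L(\cdot,y)$ gives the inequality. □

## 4 Isolatedness of Stationary Points

In this section, we keep the notation of Section 3 but use none of its results. We first restate [4, Definitions 3.3, 4.1 and 4.3].

**Definition 4.1** The *M-multiplier strong second-order sufficient condition* (M-SSOSC) holds at $x^*$ iff every M-multiplier $y$ at $x^*$ satisfies

$$
d^T\nabla_x^2L(x^*,y)d>0,\qquad\forall d\in\mathcal C(x^*)\setminus\{0\}.
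$$

The *S-SSOSC* is the same requirement for every S-multiplier.

**Definition 4.2** Let $B\subseteq E$ index a basis of $\operatorname{span}\{\nabla F_i(x^*)\}_{i\in E}$. The *MPEC-RCPLD* holds at $x^*$ iff there is a neighborhood $V$ of $x^*$ such that:

(i) $\{\nabla F_i(x)\}_{i\in E}$ has constant rank on $V$;

(ii) for every index set $S$ with $S\cap E=B$, if $\nabla F(x^*)y=0$ for some nonzero $y\in N$ supported in $S$, then $\{\nabla F_i(x)\}_{i\in S}$ is linearly dependent for every $x\in V$.

The next result is [4, Theorem 4.1]. Step 1 of the proof is the Carathéodory reduction of [4, 7], included in full. The simplification is in Step 2, which linearizes the stationarity equation, as is customary in error estimates for Karush–Kuhn–Tucker systems; see, e.g., [20].

**Theorem 4.1** *Let $x^*$ be an M-stationary point of (3) at which the MPEC-RCPLD and the M-SSOSC hold. Then some neighborhood of $x^*$ contains no other M-stationary point.*

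**Proof.** Suppose that M-stationary points $x^k\ne x^*$ converge to $x^*$. Throughout, $k$ is large and we pass to subsequences without relabeling.

*Step 1: convergent multipliers.* By continuity and Definition 4.2 (i), $\{\nabla F_i(x^k)\}_{i\in B}$ is a basis of $\operatorname{span}\{\nabla F_i(x^k)\}_{i\in E}$. Since the entries indexed by $E$ have no sign restrictions, $x^k$ has an M-multiplier vanishing on $E\setminus B$. Among these, choose $y^k$ with the fewest nonzero entries outside $E$. We may assume that $S:=B\cup\operatorname{supp}y^k$ does not depend on $k$. By (4) and (5), $F_i(x^k)=0$ for $i\in S$.

The family $\{\nabla F_i(x^k)\}_{i\in S}$ is linearly independent. Otherwise, $\nabla F(x^k)w=0$ for some $w$ that is supported in $S$ and has a nonzero entry in $S\setminus B$. Take $\tau$ of least modulus such that an entry of $y^k+\tau w$ indexed by $S\setminus B$ vanishes. Every entry outside $E$ then keeps its sign or becomes zero. So $y^k+\tau w$ satisfies (5) at $x^k$ and vanishes on $E\setminus B$, contrary to the choice of $y^k$.

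If $\|y^k\|\to\infty$ along a subsequence, then by (5) a cluster point of $y^k/\|y^k\|$ is a nonzero $y\in N$, supported in $S$, with $\nabla F(x^*)y=0$. By Definition 4.2 (ii), this contradicts the independence just proved. Thus we may assume that $y^k\to y^*$. By (5), $y^*$ is an M-multiplier at $x^*$, and it is supported in $S$.

*Step 2: subtracting the stationarity equations.* Put $s^k:=x^k-x^*$ and $t_k:=\|s^k\|$. We may assume that $s^k/t_k\to d\ne0$. For $i\in S$, the function $F_i$ vanishes at both $x^k$ and $x^*$, so (1) gives

$$
\nabla F_i(x^*)^Ts^k=O(t_k^2),\qquad i\in S.\tag{7}
$$

Hence $\nabla f(x^*)^Td=-\sum_{i\in S}y_i^*\nabla F_i(x^*)^Td=0$. Also, $\nabla F(x^*)^Td=\lim_kF(x^k)/t_k\in\Lambda$. Thus $d\in\mathcal C(x^*)$.

Since $\{y^k\}$ is bounded, (1) yields

$$
0=\nabla_xL(x^k,y^k)-\nabla_xL(x^*,y^*)=\nabla_x^2L(x^*,y^k)s^k+\sum_{i\in S}(y_i^k-y_i^*)\nabla F_i(x^*)+o(t_k).
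$$

Take the inner product with $s^k/t_k^2$. By (7) and $y^k\to y^*$, the contribution of the sum tends to zero. In the limit,

$$
d^T\nabla_x^2L(x^*,y^*)d=0,\tag{8}
$$

which contradicts the M-SSOSC. □

Note that Hessians are evaluated only at $x^*$. The mean value argument in [4] takes a limit of Hessians at intermediate points and so uses their continuity at $x^*$, which is not needed here.

Guo, Lin and Ye left open whether the S-SSOSC can replace the M-SSOSC in their result on isolated S-stationary points [4, Corollary 4.1]. The obstacle is that the limit $y^*$ need not be an S-multiplier. We avoid it by turning (8) into a statement about $f$ alone. For nonlinear programs under the Mangasarian–Fromovitz constraint qualification, case (a) below is due to Anitescu [21].

**Corollary 4.1** *Let the MPEC-RCPLD hold at $x^*\in X$. Suppose that either*

(a) *there is $\gamma>0$ such that $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for all $x\in X$ near $x^*$, or*

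(b) *$x^*$ is S-stationary and the S-SSOSC holds at $x^*$.*

*Then some neighborhood of $x^*$ contains no M-stationary point, and hence no S-stationary point, other than $x^*$.*

**Proof.** Suppose otherwise. The proof of Theorem 4.1 used only the MPEC-RCPLD to obtain $x^k$, $y^*$ and $d\in\mathcal C(x^*)\setminus\{0\}$ satisfying (8). Since $F(x^k)^Ty^*=0$, it follows from (2) and (8) that

$$
f(x^k)-f(x^*)=L(x^k,y^*)-L(x^*,y^*)=o(t_k^2).
$$

This contradicts (a). If $y$ is an S-multiplier at $x^*$, then (6) gives

$$
L(x^k,y)-L(x^*,y)\le f(x^k)-f(x^*)=o(t_k^2).
$$

By (2), $d^T\nabla_x^2L(x^*,y)d\le0$, which contradicts (b). □

The following example shows that case (b) covers problems to which Theorem 4.1 does not apply.

**Example 4.1** Consider $x^*=0$ in the problem

$$
\begin{aligned}
\min\quad&x_3\\
\text{s.t.}\quad&x_1^2+x_2-x_3\le0,\quad-x_2-x_3\le0,\\
&0\le x_1\perp x_2\ge0.
\end{aligned}
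$$

Here $E=\emptyset$. If $y=(\lambda_1,\lambda_2,u,v)\in N$ and $\nabla F(x^*)y=0$, then $\lambda_1+\lambda_2=0$, and hence $y=0$. So the MPEC-RCPLD holds. The M-multipliers are given by

$$
\lambda\ge0,\qquad\lambda_1+\lambda_2=1,\qquad u=0,\qquad v=\lambda_1-\lambda_2,
$$

and the S-multipliers are those with $\lambda_1\ge1/2$. The critical cone is $\{(d_1,0,0)\mid d_1\ge0\}$, and $d^T\nabla_x^2L(x^*,y)d=2\lambda_1d_1^2$. Thus the S-SSOSC holds, while the M-SSOSC fails for $\lambda_1=0$.

## 5 Conclusions

We have proved Theorems 3.5 and 4.1 of [4], as stated there, from Taylor's formulas, Peano's theorem and the closedness of finitely generated cones. Under the MPEC-RCRCQ, one arc for each linearized direction and a quadratic penalty give the necessary conditions. Under the MPEC-RCPLD and the M-SSOSC, isolatedness follows by choosing multipliers of minimal support and subtracting two stationarity equations. At an S-stationary point, the same calculation allows the S-SSOSC in place of the M-SSOSC.
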